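# The Limits of Channel-Ordered Worker Selection for Federated Learning Over the Air

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analog aggregation lets a server train a model from the superposed signals of $U$ workers, provided that workers in deep fades are left out. Fan, Wang, Huo and Tian reduced the joint choice of workers and power scaling to a search over $U$ points, each of which keeps the workers with the strongest channels. We determine what this reduction costs in final learning error under Rayleigh fading. The server may process all $T$ rounds in any way, and it knows the channel over a window of $H$ rounds. If $T+2H\le(1-\varepsilon)U$, every policy confined to the $U$ points has error at least $U^{-3/2-o(1)}/T$, although unrestricted selection reaches the optimal order $U^{-2}/T$ after $O(\ln^2U)$ rounds. If $T+2H\ge(1+\varepsilon)U$ and $T=O(U)$, a policy confined to the same points is optimal up to logarithmic factors. The transition therefore lies at $T=U$ with causal channel knowledge and at $T=U/3$ with full knowledge.

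## I. Introduction

In federated learning (FL) over the air, workers send their local models simultaneously, and the parameter server (PS) receives a noisy sum. Equal weighting requires channel inversion, so the weakest selected worker sets the signal level for all. Dropping weak workers reduces the noise but removes their data from the round.

Fan et al. [1] balance these effects by minimizing a convergence bound in every round. Their Theorem 4 shows that only $U$ candidates need to be examined. For equal data sizes, the $k$-th candidate selects the $k$ strongest workers. Their algorithm, INFLOTA, picks the best candidate in this search space $\mathcal S$.

The reduction is exact for that per-round bound. The final error, however, depends on how the selected sets fit together over time. A better PS could stay in $\mathcal S$ and still try to cancel earlier omissions, by adapting $k$, reweighting past signals, or predicting the channel. We determine when this succeeds.

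- **A lower bound.** Suppose that each decision may use the channel gains of $H$ consecutive rounds, starting with the current one. Below the line $T+2H=U$, adaptation and receiver processing improve on a fixed threshold by at most a factor $U^{o(1)}$.
- **A matching construction.** Above the line, the omissions can be cancelled almost exactly, and the error falls by a factor $U^{1/2-o(1)}$. With full channel knowledge, about $U/3$ rounds suffice to balance all $U$ workers.

For $C\ln^2U\le T\le 2U$, these results and some elementary benchmarks give the following picture.

| Worker selection | Worst-case learning error |
|---|---|
| Rule of INFLOTA, any receiver | $\Omega(U^{-1}/T)$ |
| Best in $\mathcal S$, $T+2H\le(1-\varepsilon)U$ | $U^{-3/2+o(1)}/T$ |
| Best in $\mathcal S$, $T+2H\ge(1+\varepsilon)U$ | $U^{-2+o(1)}/T$ |
| Best unrestricted, any $H$ | $\Theta(U^{-2}/T)$ |

Section II discusses earlier work, and Section III fixes the model. Sections IV and V give the lower bound and the construction. Section VI concludes, and the appendices prove the two theorems.

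## II. Related Work

Selection by a channel threshold, or truncated channel inversion, appears in the early analog FL systems [2], [3]. For a single round, the optimal power control was found in [4], [5]. Liu et al. [4] showed that it estimates an average of $U$ sources with squared error $O(U^{-3/2})$ under Rayleigh fading. Theorem 1 shows that this exponent remains a barrier for threshold selection over linearly many rounds.

Known remedies for deep fades leave the threshold class. In the scheme of Tang et al. [6], each device transmits once, in its first good slot. Error feedback [3], [7] changes what the workers send. The converses in [8], [9] concern stochastic gradients on channels without fading, and do not involve selection. We know of no earlier converse for adaptive threshold selection with an arbitrary receiver, and of no earlier result locating the transition.

Our lower bound adapts the net and small-ball method for invertibility of random matrices [10]. The construction is related to second-moment arguments for random vector balancing [11], where gaps between online and offline algorithms are known [12]. The idea of adding constraints one at a time while controlling overlaps comes from work on the perceptron [13], [14].

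## III. System Model

### A. FL Model

The workers have equal data sizes and differentiable local losses $F_i$. The global loss is $F=\frac1U\sum_iF_i$. In round $t$, the PS broadcasts a point $\mathbf w_{t-1}\in\mathcal W=[-1,1]^D$ of its choice, and worker $i$ computes
$$\mathbf w_{i,t}=\mathbf w_{t-1}-\alpha\nabla F_i(\mathbf w_{t-1}).\tag{1}$$
After $T$ rounds, the PS outputs $\hat{\mathbf w}\in\mathcal W$.

### B. Analog Aggregation Transmission Model

We use the transmitters of [1], with the common data size absorbed into the scaling factor. For each entry $d$, the PS chooses indicators $\beta^d_{i,t}\in\{0,1\}$ and a factor $b_t^d>0$. It receives
$$y_t^d=b_t^d\sum_i\beta^d_{i,t}w^d_{i,t}+z_t^d,\qquad z_t^d\sim\mathcal N(0,\sigma^2).\tag{2}$$
The power constraint is that of problem P3 in [1]:
$$\beta^d_{i,t}\,b_t^d\,(|w^d_{t-1}|+\eta)\le\sqrt P\,h_{i,t}.\tag{3}$$
The squared gains $h_{i,t}^2$ are exponential with mean one. All gains and noises are independent.

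### C. Selection Policies

A policy has *look-ahead* $H\in\{1,\dots,T\}$ if its decisions in round $t$ depend only on past received signals, its own randomness, and the gains through round $t+H-1$. The setting of [1] is $H=1$.

A *threshold policy* uses a point of $\mathcal S$ in every round and entry. That is, it selects the $k$ strongest workers for some $k\ge1$ and takes the largest scaling factor allowed by (3).

The variables $u_{i,t}=1-e^{-h_{i,t}^2}$ are uniform on $[0,1]$. A threshold $p\in(0,1)$ gives the selection vector $\boldsymbol\chi_t(p)=(1[u_{i,t}\ge p])_{i\le U}$. Define
$$v(p)=p(1-p),\qquad s(p)=\tfrac12\ln\frac p{1-p},\qquad \xi(u,p)=\frac{p-1[u<p]}{\sqrt{v(p)}},$$
and $\boldsymbol\xi_t(p)=(\xi(u_{i,t},p))_{i\le U}$. Then
$$\boldsymbol\chi_t(p)=(1-p)\mathbf 1+\sqrt{v(p)}\,\boldsymbol\xi_t(p).\tag{4}$$
For uniform $u$, direct calculation gives $\mathbb E\xi(u,p)=0$ and
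$$\mathbb E[\xi(u,p)\xi(u,p')]=e^{-|s(p)-s(p')|},\qquad|\xi(u,p)|\le e^{|s(p)|}\le v(p)^{-1/2}.\tag{5}$$

Selected workers have $h_{i,t}^2\ge p$. After removing known terms from (2), the PS thus obtains
$$\mathbf g_t=\sum_i1[u_{i,t}\ge p]\,\nabla F_i(\mathbf w_{t-1})+\mathbf n_t,\tag{6}$$
where $\mathbf n_t$ is conditionally centered Gaussian with variance $O(1/p)$ per entry. If no worker passes the threshold, the PS discards the round and sets $\mathbf g_t=\mathbf 0$.

## IV. The Convergence Limit of FL with Threshold Selection

We consider all losses that satisfy the following conditions.

**Assumption 1 (smoothness and strong convexity):** $F$ is $L$-smooth and $\mu$-strongly convex on $\mathbb R^D$, with minimizer $\mathbf w^*\in\mathcal W$.

**Assumption 2 (bounded updates):** $\alpha|\partial_dF_i(\mathbf w)|\le\eta$ for all $i$, $d$ and $\mathbf w\in\mathcal W$, where $\eta\ge2\alpha\mu$.

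**Assumption 3 (smooth curvature):** $\nabla^2F$ is $M$-Lipschitz.

Assumption 3 is not made in [1], and we need it only for Theorem 2. All our lower bounds use quadratic losses.

The *error* of a policy is the supremum of $\mathbb E[F(\hat{\mathbf w})-F(\mathbf w^*)]$ over this class. Let $\mathcal E(T,H)$ be the infimum of the error over threshold policies with look-ahead $H$.

Throughout, $U$ is large and $\ell=\ln U$. The tolerances $\varepsilon,\gamma\in(0,1)$ and all parameters other than $U,T,H$ are fixed. Constants $c,C>0$ depend only on them. A quantity is *negligible* if it decays faster than every power of $U$.

**Theorem 1.** *For all sufficiently large $U$, if $T+2H\le(1-\varepsilon)U$, then*
$$\mathcal E(T,H)\ge\frac{U^{-3/2-\gamma}}{T}.$$

*Proof.* See Appendix A. ∎

The next proposition shows that the exponent is tight and supplies the other levels of the table. Its arguments are standard, and part (b) is a repeated version of the rule in [6].

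**Proposition 1.**

*(a) Every policy obeying (3), with any look-ahead, has error at least $c/(TU^2)$.*

*(b) For $T\ge C\ell^2$, some policy obeying (3) with $H=1$ has error at most $C/(TU^2)$.*

*(c) For $T\ge C\ell$, we have $\mathcal E(T,1)\le C/(TU^{3/2})$.*

*(d) Every policy that selects workers by the rule of INFLOTA, with a fixed value of its parameter $\rho_1>0$, has error at least $c/(TU)$.*

*Proof.* For (a) and (d), give all workers the loss $\frac\mu2\|\mathbf w-(\theta,0,\dots,0)\|^2$ and compare $\theta=\pm\theta_0$. Let $k_t$ be the number of workers selected on entry 1, and let $h_t$ be their smallest gain. By (2) and (3), the relative entropy between the two transcripts is at most $C\theta_0^2\sum_t\mathbb E(k_th_t)^2$. If every expectation is at most $G\ge1$, Le Cam's method [17] with $\theta_0^2=c/(TG)$ gives error at least $c/(TG)$. Since $(k_th_t)^2\le U\sum_ih_{i,t}^2$, we may always take $G=U^2$. This proves (a).

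Let $a_0\le a_1\le\cdots$ be the sorted squared gains of a round. INFLOTA drops the number $j$ of workers that minimizes
$$\frac{A}{(U-j)^2a_j}+\frac{BU}{U-j},\qquad A=\frac{L\sigma^2(|w^1_{t-1}|+\eta)^2}{2P},\quad B\ge\frac{\rho_1}{2L}.$$
Comparison with $j=1$ gives $j\le2+C/(Ua_1)$. Write $a_j=\sum_{k=0}^jE_k/(U-k)$ with independent unit exponentials $E_k$. Then $Ua_1\ge E_0+E_1$, so $\mathbb Ej\le C$. Moreover,
$$(U-j)a_j\le2(j+1)+\sup_n\sum_{k=0}^n(E_k-2),$$
and the supremum has finite mean. Thus $G=CU$ is admissible, which proves (d).

For (b) and (c), consider projected gradient descent with unbiased gradients of variance $V$. A step of size $a\le1/L$ changes the mean squared distance to $\mathbf w^*$ from $R$ to at most $(1-\mu a)^2R+a^2V$. Take $n/2$ steps of size $1/L$, followed by steps $1/(L+\mu k)$ for $k\le n/2$. The recursion telescopes to error $O(e^{-cn}+V/n)$.

For (c), use $p=U^{-1/2}$ and divide (6) by $U(1-p)$. Then $V=O(p/U+1/(U^2p))=O(U^{-3/2})$.

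For (b), hold the broadcast point fixed for $4k$ rounds, where $k=\lceil4\ell\rceil$. Select each worker in its first $k$ rounds with $u_{i,t}\ge1/2$. The participation counts $N_i$ are i.i.d., and $\Pr(N_i\ne k)\le U^{-2}$ by Hoeffding's inequality. Add the received gradient sums and divide by $U\,\mathbb EN_1$. The estimate is unbiased with $V=O(1/(kU^2))$, and there are $\lfloor T/(4k)\rfloor$ steps. ∎

## V. Performance Optimization with Channel Look-Ahead

### A. Problem Formulation

A heuristic count explains the quantity $T+2H$. The PS seeks weights with $\sum_t\lambda_t\boldsymbol\chi_t(p_t)\approx\mathbf 1$, which amounts to $U$ equations. At relative accuracy $\delta$, a weight has about $\delta^{-1}$ distinguishable values. By (5), moving $s(p)$ by $\delta^2$ changes $\xi$ by about $\delta$ in root mean square, as for a Brownian path. A threshold therefore has about $\delta^{-2}$ distinguishable values. Only the last $H$ thresholds are chosen with all gains in view, so there are about $\delta^{-(T+2H)}$ attempts at an event of probability $\delta^U$.

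We may assume $T\le2U$, since otherwise the first $2U$ rounds can be used with $H=1$. Put $T_0=\lfloor\varepsilon U/8\rfloor$. Over the rounds $T_0<t\le T$, consider
$$\begin{aligned}\textbf{P1:}\quad\min_{\boldsymbol\lambda,\mathbf p}\ \ &\|\mathbf e\|^2+\|\boldsymbol\lambda\|^2\\ \text{s.t.}\ \ &\mathbf e=\sum_t\lambda_t\boldsymbol\chi_t(p_t)-\mathbf 1,\qquad\sum_ie_i=0,\\&p_t=\tfrac12\ \ (t\le T-H),\qquad p_t\in[\tfrac12,1)\ \ (t>T-H).\end{aligned}$$
There are finitely many selection patterns, and each feasible one has a unique best $\boldsymbol\lambda$. Ties are broken lexicographically by the numbers of selected workers. All gains needed for P1 are visible before the first free threshold is used.

### B. A Nearly Optimal Threshold Policy

**Algorithm 1.**

1. Divide the first $T_0$ rounds into $\lceil\ell^2\rceil+D+1$ equal batches, discarding any remainder, and use $p=1/2$. Each batch estimates $\nabla F$ at one point by averaging $2\mathbf g_t/U$.
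2. Use $\lceil\ell^2\rceil$ batches for projected gradient steps of size $1/L$. Call the result $\bar{\mathbf w}$.
3. Use the other batches to form a finite-difference Hessian $\hat{\mathbf Q}$ at $\bar{\mathbf w}$, with increments $\pm U^{-1/2}$ that stay in $\mathcal W$.
4. Broadcast $\bar{\mathbf w}$ in all remaining rounds, with the thresholds of P1. Set $\hat{\mathbf g}=\frac1U\sum_t\lambda_t\mathbf g_t$.
5. Output the projection of $\bar{\mathbf w}-\hat{\mathbf Q}^{-1}\hat{\mathbf g}$ onto $\mathcal W$, or $\mathbf 0$ if a step is undefined.

**Theorem 2.** *For all sufficiently large $U$, if $T+2H\ge(1+\varepsilon)U$, then Algorithm 1 gives*
$$\mathcal E(T,H)\le\ell^{C}U^{-3}.$$

*Proof.* See Appendix B. ∎

*Remark 1 (Optimality).* For $T=O(U)$, Theorem 2 matches Proposition 1(a) up to logarithmic factors. By Theorem 1, the line $T+2H=U$ cannot be moved. In reaching it, one round of look-ahead is worth two rounds of transmission.

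*Remark 2 (Complexity).* We solve P1 by enumerating up to $(U+1)^H$ patterns, and the logarithmic powers in the proofs are large. Theorem 2 establishes an asymptotic limit and does not provide a practical scheduler.

*Remark 3 (Scope).* Theorem 1 concerns the transmitters of [1]. It does not cover error feedback or partial channel inversion.

## VI. Conclusion

Searching only over channel-ordered sets costs a factor $U^{1/2+o(1)}$ in learning error from $O(\ln^2U)$ rounds until $T+2H$ approaches $U$. Just beyond that line, the cost is at most polylogarithmic. A causal PS avoids the loss much earlier by leaving the search space and skipping strong workers that have met a quota. The behavior on the line itself, and whether an efficient algorithm can approach $T=U/3$, remain open.

## Appendix A: Proof of Theorem 1

We write $\iota=\sqrt{-1}$. Both appendices use the following estimate.

**Lemma 1.** *If $Y$ is a sum of independent centered variables bounded by $a$, then $|\mathbb Ee^{\iota Y}|\le\exp(-(1-a^2)\operatorname{Var}(Y)/2)$.*

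*Proof.* Let $Y_t'$ be an independent copy of a summand $Y_t$. Since $\cos y\le1-y^2/2+y^4/24$,
$$|\mathbb Ee^{\iota Y_t}|^2=\mathbb E\cos(Y_t-Y_t')\le1-(1-a^2)\operatorname{Var}(Y_t).$$
Multiply over $t$. ∎

Fix an integer $m\ge8/\gamma$. Put $q=U^{4/m-1}$ and $J=\lceil5\log_2U\rceil$. Let $\mathcal G$ be the set of multiples of $2^{-J}$ in $(0,1)$.

**Lemma 2.** *Let $T+2H\le(1-\varepsilon)U$. Let each $p_t\in\mathcal G$ be a function of the gains through round $t+H-1$, and put $\mathcal A=\{t:v(p_t)\ge q\}$. With probability $1-o(1)$, uniformly in these functions, the following hold for all $\boldsymbol\lambda\in\mathbb R^T$, $\mathbf x\in\mathbb R^{\mathcal A}$ and $a\in\mathbb R$:*
$$\Big\|\sum_t\lambda_t\sqrt{v(p_t)}\,\boldsymbol\xi_t(p_t)\Big\|^2\le\ell^6U\sum_t\lambda_t^2\max\{v(p_t),q\},\tag{7}$$
$$\Big\|\sum_{t\in\mathcal A}x_t\boldsymbol\xi_t(p_t)-a\mathbf 1\Big\|\ge\ell^{-C}\sqrt U\,\|\mathbf x\|.\tag{8}$$

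*Proof.* **Step 1: the upper bound.** We use the matrix Bernstein inequality [15, Thm. 1.6]. Let $\mathbf Z_k$ be independent centered $d_1\times d_2$ matrices of norm at most $R$. Suppose that $\sum\mathbb E\mathbf Z_k\mathbf Z_k^\top$ and $\sum\mathbb E\mathbf Z_k^\top\mathbf Z_k$ have norm at most $V$. Then
$$\Pr\Big(\Big\|\sum\mathbf Z_k\Big\|\ge y\Big)\le(d_1+d_2)\exp\Big(-\frac{y^2/2}{V+Ry/3}\Big).$$

Let $r\in[q,1/2]$ be a power of two, and let $j\le J$. Form a matrix with a column $(1[u_{i,t}\in I]-|I|)_{i\le U}$ for each round $t$ and each dyadic interval $I\subset[0,r)$ of length $2^{-j}$. It is a sum of independent matrices indexed by $(i,t)$, with $R=2$ and $V=Ur$. Its dimensions are polynomial in $U$. With probability $1-o(1)$, all these matrices therefore have norm at most $C\sqrt{Ur\ell}$.

For $p\in\mathcal G$, the interval $[0,p)$ is a disjoint union of at most one dyadic interval of each length. Group the rounds with $p_t\le1/2$ by the smallest admissible $r\ge p_t$, so that $r\le4\max\{v(p_t),q\}$. Within a group, the matrix with columns $\sqrt{v(p_t)}\boldsymbol\xi_t(p_t)$ has norm at most $CJ\sqrt{Ur\ell}$. Rounds with $p_t>1/2$ are treated symmetrically. Cauchy–Schwarz over the $O(\ell)$ groups gives (7).

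**Step 2: rounding thresholds.** Let $\delta$ be a fixed negative power of $\ell$. We claim that, with probability $1-o(1)$,
$$\Big\|\sum_tx_t\big(\boldsymbol\xi_t(p_t)-\boldsymbol\xi_t(p_t')\big)\Big\|_1\le\ell^2\delta U\tag{9}$$
simultaneously for all $\|\mathbf x\|_\infty\le\ell/\sqrt U$ and all grid thresholds with $v(p_t),v(p_t')\ge q$ and $|s(p_t)-s(p_t')|\le\delta^2$.

By convexity, it suffices to take $x_t=\pm\ell/\sqrt U$ and to test against sign vectors. Including the thresholds, there are $e^{O(U\ell)}$ cases. Each is $\ell/\sqrt U$ times a sum of $UT$ independent centered terms. By (5), these terms have variance at most $2\delta^2$ and size at most $2q^{-1/2}$. Bernstein's inequality and a union bound give the estimate
$$\frac{C\ell}{\sqrt U}\Big(\delta\sqrt{U^3\ell}+U\ell q^{-1/2}\Big)\le\ell^2\delta U.$$

**Step 3: a small-ball bound.** Fix a set $I$ of rounds, with deterministic thresholds and coefficients satisfying $|x_t|\le B\sqrt{v(p_t)}$. Let $\mathbf e=\sum_{t\in I}x_t\boldsymbol\xi_t(p_t)+\mathbf c$, where $\mathbf c$ depends only on the other rounds. Given $\mathbf c$, the $e_i$ are independent.

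Write $e^{-y^2/2}=\mathbb Ee^{\iota gy}$ with $g$ standard normal, and apply Lemma 1 when $|g|\le\ell$. For every $\tau\ge2B\ell$, this gives
$$\mathbb E\big[e^{-e_i^2/(2\tau^2)}\,\big|\,\mathbf c\big]\le\Big(1+\frac{3\|\mathbf x_I\|^2}{4\tau^2}\Big)^{-1/2}+e^{-\ell^2/2}.\tag{10}$$

**Step 4: choosing a scale.** Put
$$n=\lceil8/\varepsilon\rceil,\qquad K=\lceil14/\varepsilon\rceil,\qquad N=m-1+n,\qquad\delta_j=\ell^{-K^j}.$$
Assume (7), and assume (9) for $\delta_1,\dots,\delta_N$. Suppose that a unit vector $\mathbf x$ and a scalar $a$ make the left side of (8), which we call the residual, smaller than $\delta_N\sqrt U$. Then $|a|\le2\ell^3$.

Define nested sets, first by magnitude and then by time:
$$S_j=\{t\in\mathcal A:x_t^2\le U^{-j/m}\}\quad(0\le j<m),$$
$$S_{m-1+k}=S_{m-1}\cap(kT/n,T]\quad(0\le k\le n).$$
Since $S_0=\mathcal A$ and $S_N=\emptyset$, some $j<N$ satisfies
$$\|\mathbf x_{S_j}\|\ge\delta_j,\qquad\|\mathbf x_{S_{j+1}}\|<\delta:=\delta_{j+1}=\delta_j^K.$$
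Put $I=S_j\setminus S_{j+1}$, so that $\|\mathbf x_I\|\ge\delta_j/2$. Set the coordinates in $S_{j+1}$ to zero. By (7), the residual is now at most $2\ell^3\delta\sqrt U$. We show that, for each $j$, such a configuration exists with probability $o(1)$.

**Step 5: the case $j\le m-2$.** At most $U^{(j+1)/m}$ coordinates remain. Round them and $a$ toward zero to multiples of $U^{-2}$. The residual stays below $3\ell^3\delta\sqrt U$, and $\|\mathbf x_I\|\ge\delta_j/3$. The support, its thresholds, the set $I$ and the rounded values can be chosen in $\exp(O(\ell U^{(j+1)/m}))$ ways.

For each choice, apply (10) with $B^2=U^{1-(j+4)/m}$ and $\tau=\max\{1,2B\ell\}$. By Markov's inequality, so small a residual has probability at most
$$\exp\big(U(5\ell^6\delta^2-c\delta_j^2)/\tau^2\big)\le\exp\big(-c'\delta_j^2U^{(j+2)/m}\big).$$
The union bound tends to zero.

**Step 6: the case $j=m-1+k$.** Here $I\subset(t_0,t_1]$, where $t_0=kT/n$ and $t_1=(k+1)T/n$. Call a round *heavy* if $|x_t|>\ell/\sqrt U$. There are at most $U/\ell^2$ heavy rounds, and every nonzero coordinate after $t_1$ is heavy. Make the following record.

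- Round $\mathbf x$ toward zero to multiples of $\delta/\sqrt U$, round $a$ to a multiple of $\delta$, and record $I$. Counting lattice points in a ball gives at most $C^U\delta^{-T}$ possibilities.
- Record the heavy rounds and their exact thresholds. This gives $e^{O(U/\ell)}$ possibilities.
- For the other rounds of the support in $(t_0-H,t_1]$, replace $p_t$ by the nearest point of a fixed $\delta^2$-net, in the coordinate $s$, of $\{p\in\mathcal G:v(p)\ge q\}$. This gives at most $(2\ell/\delta^2)^{H+T/n+1}$ possibilities.

The thresholds of the non-heavy rounds $t\le t_0-H$ are not recorded. We retain the given functions $p_t$, which depend only on rounds before $t_0$. This is the only use of limited look-ahead.

Each record thus defines a random vector $\mathbf e$ as in Step 3, with $B^2=U^{-3/m}$ and $\|\mathbf x_I\|\ge\delta_j/3$. By (7) and (9), the record of our configuration satisfies $\|\mathbf e\|_1\le5\ell^3\delta U$.

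For a fixed record, (10) gives $\Pr(|e_i|\le\tau\mid\mathbf c)\le C\tau/\delta_j$ for all $\tau\ge\delta$. Summing over multiples of $\tau$ yields $\mathbb E[e^{-|e_i|/\tau}\mid\mathbf c]\le C\tau/\delta_j$. Taking $\tau=5\ell^3\delta$, we obtain
$$\Pr(\|\mathbf e\|_1\le5\ell^3\delta U)\le(C\ell^3\delta/\delta_j)^U.$$
Finally, $T+2(H+T/n+1)\le(1-\varepsilon/2)U$. The union bound over records is at most
$$(C\ell^4\delta^{\varepsilon/2}/\delta_j)^U\le(C\ell^4\delta_j^6)^U=o(1).$$
This proves (8). ∎

*Proof of Theorem 1.* Fix a threshold policy. Let
$$F_i(\mathbf w)=\tfrac\mu2\|\mathbf w-(\theta_i/\ell,0,\dots,0)\|^2,$$
with independent standard normal $\theta_i$, and define the observations by (2) for every $\boldsymbol\theta$. The assumptions hold unless $\max_i|\theta_i|>\ell$. Since $\hat{\mathbf w}$ is bounded, that event contributes negligibly to the average error. It therefore suffices to bound the Bayes error.

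Only entry 1 is informative. Let $\boldsymbol\chi_t$ be its selection vector and $h_t$ the smallest selected gain. Round $t$ reveals $\langle\boldsymbol\chi_t,\boldsymbol\theta\rangle$ in Gaussian noise of variance
$$\nu_t=\frac{\ell^2\sigma^2}{(\alpha\mu b_t^1)^2}\ge\frac4{h_t^2},$$
where the inequality follows from (3) for large $U$.

Given the gains and the randomness of the PS, each decision is a function of earlier observations. The likelihood, and hence the Gaussian posterior, is therefore the same as if the realized design had been fixed in advance. The posterior variance of $\sum_i\theta_i$ is
$$V=\min_{\boldsymbol\lambda}\Big\{\Big\|\mathbf 1-\sum_t\lambda_t\boldsymbol\chi_t\Big\|^2+\sum_t\nu_t\lambda_t^2\Big\},\tag{11}$$
and the Bayes error is at least $\mu\,\mathbb EV/(2\ell^2U^2)$.

Let $p_t$ be $1-e^{-h_t^2}$ rounded down to $\mathcal G$, or $2^{-J}$ if this is impossible. Condition on $\boldsymbol\theta$, the noises and the randomness of the PS. These are independent of the gains, so Lemma 2 applies.

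With probability $1-o(1)$, in every round the numbers $0,1,u_{1,t},\dots,u_{U,t}$ are more than $2^{-J}$ apart. Then $\boldsymbol\chi_t=\boldsymbol\chi_t(p_t)$ and $h_t^2\le\min\{6\ell,\,4p_t/(1-p_t)\}$. Consequently,
$$\nu_t\ge\max\Big\{\frac1{2\ell},\frac{1-p_t}{p_t}\Big\}.\tag{12}$$

Let $\boldsymbol\lambda$ attain (11), so that $\|\boldsymbol\lambda\|^2\le2\ell V$. Put $x_t=\lambda_t\sqrt{v(p_t)}$ and $a=1-\sum_t\lambda_t(1-p_t)$. By (4), the vector in (11) equals $a\mathbf 1-\sum_tx_t\boldsymbol\xi_t(p_t)$.

By (7), the rounds outside $\mathcal A$ contribute a vector of squared norm at most $2\ell^7U^{4/m}V$. Hence (8) bounds $U\|\mathbf x_{\mathcal A}\|^2$ by $\ell^CU^{4/m}V$, and (7) then gives the same type of bound for $Ua^2$. Also $U\|\mathbf x_{\mathcal A^c}\|^2\le U^{4/m}\|\boldsymbol\lambda\|^2$. Adding these bounds and using (12),
$$Ua^2+\sum_t\lambda_t^2(1-p_t)\Big(Up_t+\frac1{p_t}\Big)\le\ell^CU^{4/m}V.$$
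Since $Up+1/p\ge2\sqrt U$, Cauchy–Schwarz yields
$$1=\Big(a+\sum_t\lambda_t(1-p_t)\Big)^2\le\Big(\frac1U+\frac T{2\sqrt U}\Big)\ell^CU^{4/m}V.$$
Thus $V\ge U^{1/2-\gamma/2}/(\ell^CT)$ with probability $1-o(1)$, and the theorem follows. ∎

## Appendix B: Proof of Theorem 2

In this appendix, $\delta=\ell^{-12}$.

**Lemma 3.** *Let $H\le T\le2U$ and $n:=T+2H\ge(1+\varepsilon)U$. Fix $\mathbf r\in\mathbb R^U$ with $\|\mathbf r\|_\infty\le\delta$. Except with negligible probability, there are a unit vector $\mathbf x\in\mathbb R^T$ and thresholds with $s_t:=s(p_t)\in[0,3]$, and $s_t=0$ for $t\le T-H$, such that*
$$\Big\|\sum_tx_t\boldsymbol\xi_t(p_t)-\mathbf r\Big\|\le\ell^{15},\qquad\Big|\sum_tx_te^{-s_t}\Big|\le\ell.$$

*Proof.* **Step 1: comparison with a sphere of dimension $n-1$.** Take a uniform unit vector in $\mathbb R^n$. Split it into $T-H$ blocks of length one, followed by $H$ blocks of length three. Let $x_t$ be the norm of block $t$ times an independent fair sign. For $t>T-H$, draw $s_t$ independently and uniformly from $[0,3]$. We call $(\mathbf x,\mathbf p)$ a *candidate*. The *overlap* of two independent candidates is
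$$\rho=\sum_tx_tx_t'e^{-|s_t-s_t'|}.$$

Given the block norms, both $\rho$ and the inner product of the two unit vectors have the form $\sum_t|x_tx_t'|c_t$, with independent symmetric $c_t$. For blocks of length one, $c_t=\pm1$ in both cases. For blocks of length three, the inner product has $c_t$ uniform on $[-1,1]$, with $2k$-th moment $1/(2k+1)$. The overlap has
$$\mathbb Ec_t^{2k}=\mathbb Ee^{-2k|s_t-s_t'|}\le\frac1{3k}\le\frac1{2k+1}\qquad(k\ge1).$$
Every even moment of $\rho$ is therefore at most that of the inner product. The latter has density $c_n(1-y^2)^{(n-3)/2}$ on $[-1,1]$, with $c_n\le\sqrt n/2$. Expanding in powers of $\rho^2$ gives $\mathbb E(1-\rho^2)^{-(n-3)/2}\le\sqrt n$.

With probability at least $1/2$, a candidate satisfies $\|\mathbf x\|_\infty\le\ell/\sqrt U$ and $|\sum_tx_te^{-s_t}|\le\ell$. Let $\pi$ be its law conditioned on this event. Then
$$\iint(1-\rho^2)^{-(n-3)/2}\,d\pi\,d\pi\le4\sqrt n.\tag{13}$$

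**Step 2: one worker.** For a fixed candidate, let $X_i=\sum_tx_t\xi(u_{i,t},p_t)$. By (5), it has variance one, its summands are bounded by $B=e^3\ell/\sqrt U$, and $\mathbb EX_iX_i'=\rho$ for two candidates. Put $\tau=\ell B/\delta$ and
$$\phi_i=\frac1\tau e^{-(X_i-r_i)^2/(2\tau^2)}=\frac1{\sqrt{2\pi}}\int e^{\iota\zeta(X_i-r_i)-\tau^2\zeta^2/2}\,d\zeta.\tag{14}$$
Frequencies $|\zeta|>\ell/\tau$ contribute negligibly. For $|\zeta|,|\zeta'|\le\ell/\tau$, Lemma 1 gives
$$\big|\mathbb Ee^{\iota(\zeta X_i+\zeta'X_i')}\big|\le\exp\Big(-\frac{1-4\delta^2}2(\zeta^2+\zeta'^2+2\rho\zeta\zeta')\Big).\tag{15}$$
For $|\zeta|\le\ell$, Taylor expansion of the factors gives $\mathbb Ee^{\iota\zeta X_i}=e^{-\zeta^2/2}+O(\ell^3B)$. Integrating these estimates and using $|r_i|\le\delta$, we obtain
$$\mathbb E\phi_i\ge1-\delta,\qquad\mathbb E\phi_i\phi_i'\le\frac{1+\delta}{\sqrt{1-\rho^2}}.\tag{16}$$

**Step 3: adding workers one at a time.** Define
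$$Z_i=\int\phi_1\cdots\phi_i\,d\pi,\qquad Z_0=1.$$
Let $\langle\cdot\rangle_i$ denote the average over one or two independent candidates with law $Z_i^{-1}\phi_1\cdots\phi_i\,d\pi$. Let $\mathbb E_i$ denote expectation given the gains of the first $i$ workers. Put
$$W_{i+1}=\frac{Z_{i+1}}{Z_i}=\langle\phi_{i+1}\rangle_i,\qquad a=\frac{n-3-U}2\ge\frac{\varepsilon U}3,\qquad Y_i=Z_i^2\langle(1-\rho^2)^{-a}\rangle_i.$$
By (13) and (16), $\mathbb EY_i\le4\sqrt n\,e^{\delta U}$. Hence $\Pr(Y_i>e^{2\delta U})$ is negligible.

Set $\Lambda_i=\delta U(1+22/(\varepsilon U))^i$, so that $\delta U\le\Lambda_i\le C\delta U$ for $i\le U$. Call stage $i$ *regular* if $Y_i\le e^{2\delta U}$ and $Z_i\ge e^{-\Lambda_i}$. At a regular stage, $\langle(1-\rho^2)^{-a}\rangle_i\le e^{4\Lambda_i}$. The inequalities of Jensen and Markov then give
$$\langle(1-\rho^2)^{-1/2}\rangle_i\le1+\frac{7\Lambda_i}{\varepsilon U},\qquad\langle\rho^2\rangle_i\le C\delta,\qquad\langle1[|\rho|>\tfrac12]\rangle_i\le e^{-cU}.\tag{17}$$

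**Step 4: no worker causes a large drop.** We show that, at a regular stage, the event $W_{i+1}<1/2$ has negligible conditional probability. Write $X=X_{i+1}$ and split (14) at $|\zeta|=\ell$.

For $\ell<|\zeta|\le\ell/\tau$, (15) and (17) imply
$$\mathbb E_i|\langle e^{\iota\zeta X}\rangle_i|^2=\langle\mathbb E_ie^{\iota\zeta(X-X')}\rangle_i\le e^{-\ell^2/3}+e^{-cU}.$$
The high-frequency part of $W_{i+1}$ is thus negligible in $L^1$. The low-frequency part is $f=\langle\psi(X)\rangle_i$, where $\psi$ is real, $|\psi'|\le\ell^2$ and $|\psi''|\le\ell^3$. By (16), $\mathbb E_if\ge1-o(1)$.

The variable $f$ is a function of the independent variables $u_t=u_{i+1,t}$. Let $f^{(t)}$ be its value when $u_t$ is replaced by an independent copy $\tilde u_t$, and put $\Gamma=\sum_t(f-f^{(t)})^2$. The moment form of the Efron–Stein inequality [16, Thm. 2] gives, for $k\ge1$ and an absolute constant $C$,
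$$\|f-\mathbb E_if\|_{L^{2k}}\le C\sqrt{k\,\|\Gamma\|_{L^k}}.\tag{18}$$
Here the norms are conditional on the first $i$ workers.

Let $\Delta_t=x_t(\xi(u_t,p_t)-\xi(\tilde u_t,p_t))$, and let $\Delta_t'$ be the same quantity for a second candidate. Taylor's theorem gives $f-f^{(t)}=\langle\psi'(X)\Delta_t\rangle_i+O(\ell^3B^2)$. Squaring and summing,
$$\Gamma\le2\ell^4\Big\langle\Big|\sum_t\Delta_t\Delta_t'\Big|\Big\rangle_i+O(\ell^6TB^4).$$
For a fixed pair of candidates, the inner sum has mean $2\rho$ and independent terms bounded by $4B^2$. By Hoeffding's inequality, its deviation from the mean has $L^k$ norm $O(B^2\sqrt{kT})$.

Take $k=\lceil\ell\rceil$. Minkowski's inequality and (17) give $\|\Gamma\|_{L^k}\le C\ell^4\sqrt\delta=C\ell^{-2}$. By (18), the conditional probability of $|f-\mathbb E_if|>1/4$ is at most $(C/\ell)^k$. This is negligible, which proves the claim.

**Step 5: small drops do not accumulate.** For every $W>0$,
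$$W^{-1}1[W\ge\tfrac12]\le4-5W+2W^2.$$
Indeed, the quadratic is positive, and $W(4-5W+2W^2)-1=(W-1)^2(2W-1)$. At a regular stage, (16) and (17) therefore give
$$\mathbb E_i\big[W_{i+1}^{-1}1[W_{i+1}\ge\tfrac12]\big]\le1+\frac{22\Lambda_i}{\varepsilon U}\le e^{\Lambda_{i+1}-\Lambda_i}.$$

Let $G_i$ be the event that stages $0,\dots,i-1$ are regular and $W_1,\dots,W_i\ge1/2$. Then $e^{-\Lambda_i}Z_i^{-1}1[G_i]$ is a supermartingale with initial value $e^{-\delta U}$. Hence
$$\Pr(G_i\text{ and }Z_i<e^{-\Lambda_i})\le e^{-\delta U}.$$

A union bound over the first failure, using Steps 3 and 4, shows that $Z_U\ge e^{-\Lambda_U}$ except with negligible probability. Some candidate then has $\prod_i\phi_i\ge e^{-\Lambda_U}$. By (14), it satisfies
$$\sum_i(X_i-r_i)^2\le2\tau^2\big(U\ln(1/\tau)+\Lambda_U\big)\le C\ell^{29}\le\ell^{30}.$$
The other requirements hold by the definition of $\pi$. ∎

*Proof of Theorem 2.* We first bound the value of P1. In rounds $T_0<t\le2T_0$, take $p_t=1/2$ and $\lambda_t=2/T_0$. Put
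$$\kappa=\sqrt{T_0}\,\ell^{-13},\qquad\mathbf r=\frac\kappa{T_0}\sum_{T_0<t\le2T_0}\boldsymbol\xi_t(\tfrac12).$$
By Hoeffding's inequality, $\|\mathbf r\|_\infty\le\delta$ except with negligible probability.

The last $T'=T-2T_0$ rounds are independent of $\mathbf r$. With $H'=\min\{H,T'\}$, we have
$$T'+2H'\ge T+2H-6T_0\ge(1+\varepsilon/4)U.$$
Apply Lemma 3 to these rounds, and set $\lambda_t=-x_t/(\kappa\sqrt{v(p_t)})$ on them. By (4),
$$\sum_{t>T_0}\lambda_t\boldsymbol\chi_t(p_t)=\Big(1-\frac1\kappa\sum_{t>2T_0}x_te^{-s_t}\Big)\mathbf 1+\frac1\kappa\Big(\mathbf r-\sum_{t>2T_0}x_t\boldsymbol\xi_t(p_t)\Big).$$
The entries of this vector have average $1+o(1)$. Dividing $\boldsymbol\lambda$ by that average gives a feasible point of P1. Thus, except with negligible probability, the event $G$ that P1 has value at most $C\ell^{56}/U$ occurs.

Now let $\boldsymbol\lambda$ and $\mathbf e$ be the solution of P1. Relabeling the workers leaves $G$ and $\boldsymbol\lambda$ unchanged and permutes $\mathbf e$. Since $\sum_ie_i=0$, it follows that
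$$\mathbb E[\mathbf e\mathbf e^\top1_G]=\frac{\mathbb E[\|\mathbf e\|^21_G]}{U-1}\Big(\mathbf I-\frac1U\mathbf 1\mathbf 1^\top\Big).$$
The point $\bar{\mathbf w}$ is independent of the gains in P1, and the local gradients are bounded. By (6),
$$\hat{\mathbf g}-\nabla F(\bar{\mathbf w})=\frac1U\sum_ie_i\nabla F_i(\bar{\mathbf w})+\frac1U\sum_t\lambda_t\mathbf n_t.$$
Therefore
$$\mathbb E\big[\|\hat{\mathbf g}-\nabla F(\bar{\mathbf w})\|^21_G\big]\le C\ell^{56}U^{-3}.\tag{19}$$

Each initial batch has $\Theta(U/\ell^2)$ rounds. By Hoeffding's inequality and Gaussian tails, all batch estimates have error $O(\ell^2/U)$ except with negligible probability. An exact projected gradient step contracts the distance to $\mathbf w^*$ by $1-\mu/L$. Together with Assumption 3, this gives
$$\|\bar{\mathbf w}-\mathbf w^*\|=O(\ell^2/U),\qquad\|\hat{\mathbf Q}-\nabla^2F(\bar{\mathbf w})\|=O(\ell^2U^{-1/2}).$$
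Hence $\|\hat{\mathbf Q}^{-1}\|\le2/\mu$ and $\nabla F(\bar{\mathbf w})=\hat{\mathbf Q}(\bar{\mathbf w}-\mathbf w^*)+O(\ell^4U^{-3/2})$. It follows that
$$\|\hat{\mathbf w}-\mathbf w^*\|\le C\big(\ell^4U^{-3/2}+\|\hat{\mathbf g}-\nabla F(\bar{\mathbf w})\|\big).$$
The exceptional events contribute negligibly because $\mathcal W$ is bounded. Smoothness of $F$ and (19) complete the proof. ∎

## References

[1] X. Fan, Y. Wang, Y. Huo, and Z. Tian, "Joint optimization of communications and federated learning over the air," arXiv:2104.03490, 2021.

[2] G. Zhu, Y. Wang, and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," *IEEE Trans. Wireless Commun.*, vol. 19, no. 1, 2020.

[3] M. M. Amiri and D. Gündüz, "Federated learning over wireless fading channels," *IEEE Trans. Wireless Commun.*, vol. 19, no. 5, 2020.

[4] W. Liu, X. Zang, Y. Li, and B. Vucetic, "Over-the-air computation systems: Optimization, analysis and scaling laws," arXiv:1909.00329, 2019.

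[5] X. Cao, G. Zhu, J. Xu, and K. Huang, "Optimized power control for over-the-air computation in fading channels," *IEEE Trans. Wireless Commun.*, vol. 19, 2020.

[6] S. Tang, P. Popovski, C. Zhang, and S. Obana, "Multi-slot over-the-air computation in fading channels," arXiv:2010.13559, 2020.

[7] H. Wen, H. Xing, and O. Simeone, "AirFL-Mem: Improving communication-learning trade-off by long-term memory," arXiv:2310.16606, 2023.

[8] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222, 2021.

[9] S. K. Jha, "Fundamental limits of distributed optimization over multiple access channel," arXiv:2310.03371, 2023.

[10] M. Rudelson and R. Vershynin, "The Littlewood–Offord problem and invertibility of random matrices," *Adv. Math.*, vol. 218, 2008.

[11] P. Turner, R. Meka, and P. Rigollet, "Balancing Gaussian vectors in high dimension," in *Proc. COLT*, 2020.

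[12] D. J. Altschuler and K. Tikhomirov, "A threshold for online balancing of sparse i.i.d. vectors," arXiv:2509.02432, 2025.

[13] M. Talagrand, *Mean Field Models for Spin Glasses*. Springer, 2011.

[14] W. Perkins and C. Xu, "Frozen 1-RSB structure of the symmetric Ising perceptron," in *Proc. STOC*, 2021.

[15] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[16] S. Boucheron, O. Bousquet, G. Lugosi, and P. Massart, "Moment inequalities for functions of independent random variables," *Ann. Probab.*, vol. 33, 2005.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
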